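\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Worst-Case Price of Adaptation for Euler--Lagrange Systems
with Time-Varying State and Input Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the state constraints of an uncertain
Euler--Lagrange system must be relaxed because the plant is unknown.
Consider $N\ge4$ fully actuated plants with at least two degrees of
freedom and Euclidean-norm constraints. Suppose that each plant, if it
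were known, could follow the reference with velocity error at most $b(t)$,
and a correspondingly small position error, while leaving a fraction
$\eps\le1/16$ of the torque envelope unused. We construct one controller,
with no online trajectory optimization, that keeps every plant within
error envelopes wider by a factor of order
$\sqrt{\min\{\log N,1/\eps\}}$. This requires that $b$ and the torque
envelope vary slowly, and that the unused torque cover the disturbance and
the variation of the dynamics across the envelopes. For worst-case
families with time-dependent loads, no causal controller achieves a
smaller order. When the data are constant, all the conditions are also
necessary, up to a constant that depends only on the ratio of the inertia
bounds. For $m\ge5$ linear parameters, the optimal factor is of order
$\sqrt{\min\{m,1/\eps\}}$ up to a factor $\sqrt{\log(1/\eps)}$.
\end{abstract}

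\section{Introduction}
\subsection{Motivation}
A safety specification for a robot or vehicle with Euler--Lagrange (E--L)
dynamics commonly consists of three envelopes, one each for position,
velocity and torque. Before deployment, the designer needs to know whether
they can be enforced on a plant that is only partly known. When a
feasibility test fails, the task may be physically impossible, it may be
possible only for a controller that knows the plant, or the test may be
conservative. These cases call for different remedies, and a sufficient
condition does not distinguish them.

\subsection{State of the Art: Feasibility under Input Constraints}
Barrier Lyapunov functions \cite{tee}, prescribed performance control
\cite{ppc} and funnel control \cite{survey} enforce time-varying error
bounds. Under saturation, one may impose a feasibility inequality
\cite{hopfe}, widen the funnel online \cite{berger}, or alter the
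reference \cite{fotiadis}. Ghosh and Bhasin \cite{gb} keep the reference
and all three envelopes fixed. They propose a saturated adaptive
controller for E--L systems and an offline sufficient condition, and they
point out its conservatism. The condition asks the torque envelope to
exceed a worst-case bound on the feedforward torque at every instant.
Dong, Guo and Berger \cite{dong} bound the effect of temporary losses of
actuation, and compare their feedback with the least input that a scalar
braking problem requires.

\subsection{What if each plant is only known to be feasible on its own?}
A common controller can exist only if every candidate plant admits some
safe input. This requirement allows the torque needed for exact tracking
to exceed the limit repeatedly. An input designed for a known plant
survives such overloads by gaining momentum beforehand. Different plants
need different preparations, and may be indistinguishable until it is too
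late. We ask by what factor the envelopes must be widened so that
individual feasibility implies the existence of one safe controller. We
call this factor the \emph{price of adaptation}.

\subsection{State of the Art: Comparison with an Informed Controller}
Competitive control \cite{goel} compares quadratic costs with those of a
clairvoyant controller. Ho et al.\ \cite{ho} bound the number of times a
specification is violated, and Saligrama \cite{saligrama} gives
information-theoretic lower bounds on the regret of safe adaptation. Our
criterion is the peak error under a hard torque limit. Granting the causal
controller a small reserve follows the resource augmentation of
\cite{kp}.

The closest mathematical precedent is due to Rote \cite{rote}. In his
first-order game, a pursuer knows the position of an equally fast evader
up to a bounded error. The Euclidean distance can be forced to grow like
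$t^{1/3}$, whereas it can be kept bounded for polyhedral speed limits.
Klein and Suri \cite{klein} study relative errors and a faster pursuer.
The zigzag in our lower bound and the angle estimate in
Theorem~\ref{th:free} adapt ideas from these works. Our adaptive law uses
model falsification \cite{safonov,rosa}, controller mixing \cite{kuipers}
and exponential weights \cite{cbl}. To our knowledge, the choice of the
weights and the resulting peak-error bound are new.

\subsection{Contribution}
\begin{enumerate}
\item We replace pointwise domination of the load by a convex certificate
that follows from the existence of a safe input (Lemma~\ref{lem:cert}).
From it we derive offline feasibility conditions for time-varying
envelopes. One is for a model-free controller (Theorem~\ref{th:free}).
The other is for an adaptive controller with $N$ models, whose Lyapunov
function is a kinetic energy plus an entropy (Theorem~\ref{th:adapt}).
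\item For at least two degrees of freedom and a Euclidean torque limit, we
prove a matching lower bound against all causal controllers
(Theorem~\ref{th:lower}).
\item For slowly varying data and a torque reserve $\eps$ that covers
disturbances and state-dependent forces, we conclude that the worst-case
price is of order $\sqrt{\min\{\log N,1/\eps\}}$. For constant data, the
conditions are necessary and sufficient up to constants
(Theorem~\ref{th:main}). Corollary~\ref{cor:lin} treats $m$ linear
parameters, with a logarithmic gap.
\end{enumerate}

\subsection{Notation}
Norms are Euclidean or induced, $\log$ is the natural logarithm, and
$(x)_+=\max\{x,0\}$. Relations involving derivatives hold almost
everywhere. We often use the following \emph{comparison principle}: if $f$
is locally absolutely continuous apart from finitely many downward jumps,
$f(0)\le0$, and $\dot f\le0$ wherever $f>0$, then $f\le0$.

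\section{Problem Formulation}
The plants have the form
\begin{equation}\label{plant}
M(q)\ddot q+V_m(q,\dot q)\dot q+F(t,q,\dot q)=\tau+d(t),
\end{equation}
where $q\in\R^n$ and $F$ collects gravity, friction and external loads.
The inertia $M$ is symmetric and $C^1$, and $V_m$ is locally Lipschitz.
The term $F$ is locally bounded, measurable in $t$, and locally Lipschitz
in $(q,\dot q)$ uniformly on bounded time intervals. The disturbance is
measurable, with $\|d\|\le\bar d$ for a known continuous $\bar d(t)$. Both
$q$ and $\dot q$ are measured.

Let $q_d$ be a $C^2$ reference and $e=q-q_d$. A motion is \emph{safe} if
it satisfies the following for all $t\ge0$.

\noindent\textbf{State constraints:}
\begin{equation}\label{state}
\|e(t)\|\le\phi_e(t),\qquad \|\dot e(t)\|\le\phi_{\dot e}(t).
\end{equation}
\noindent\textbf{Input constraint:}
\begin{equation}\label{input}
\|\tau(t)\|\le\phi_\tau(t).
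\end{equation}
The envelopes are positive and $C^1$. Bounds on $q$ and $\dot q$ follow
from \eqref{state} by the triangle inequality, as in \cite{gb}. Put
\[
H(t,e,\dot e)=M\ddot q_d+V_m\dot q+F,\qquad w(t)=H(t,0,0),
\]
so that $M\ddot e=\tau+d-H$. The \emph{load} $w$ is the torque that exact
tracking would require. All plants have the following two properties, with
known constants.

\begin{property}\label{p1}
$k_1I\le M(q)\le k_2I$ with $k_1>0$. We write $\kappa=k_2/k_1$.
\end{property}

\begin{property}\label{p2}
Wherever \eqref{state} holds,
\[
\|H(t,e,\dot e)-w(t)\|\le L_1\|e\|+L_2\|\dot e\|,\qquad
\|\dot M\|\le L_2 .
\]
\end{property}

For a smooth time-invariant plant, Property~\ref{p2} holds for some
$L_1,L_2$ whenever $q_d,\dot q_d,\ddot q_d$ and the envelopes are bounded.
No bound on the load itself is assumed.

A controller may know the family of candidate plants, the entire reference
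and the envelopes. It is \emph{causal} if two plants whose equations,
disturbances and initial states agree on $[0,t)$ receive the same input on
$[0,t)$. This includes every well-posed dynamic state feedback. The
objective is one causal controller that makes every plant in the family
safe.

\section{Proposed Methodology}
\subsection{Constraint Transformation}
\begin{definition}
Let $\nu,\beta\ge0$ be continuous functions. A
\emph{$(\nu,\beta)$-certificate} for $w$ is a measurable $u$ and a locally
absolutely continuous $p$ such that
\begin{equation}\label{cert}
w=u+\dot p,\qquad \|u\|\le\nu,\qquad \|p\|\le\beta .
\end{equation}
\end{definition}

The actuator supplies $u$, and the rest of the load has a small
accumulated impulse $p$. Finding a certificate is a convex feasibility
problem in $p$. A test that compares $\|w\|$ with $\phi_\tau$ pointwise
corresponds to $p=0$.

\begin{lemma}\label{lem:cert}
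Let $a\le\phi_e$ and $b\le\phi_{\dot e}$. Suppose that, with $d=0$, some
input with $\|\tau\|\le\nu_0$ keeps $\|e\|\le a$ and $\|\dot e\|\le b$.
Then $w$ has a $(\nu_0+L_1a+2L_2b,\;k_2b)$-certificate.
\end{lemma}
\begin{proof}
Along this motion, take $p=-M\dot e$ and $u=\tau-(H-w)+\dot M\dot e$.
Then $\dot p=w-u$, and the bounds follow from Properties~\ref{p1}
and~\ref{p2}.
\end{proof}

Choose positive $C^1$ functions $\alpha$ and $\phi_r$, and define
\[
r=\dot e+\alpha e,\qquad \rho=\frac{\phi_r}{4\sqrt\kappa},\qquad
\sigma(x)=\frac{x}{\max\{\|x\|,\rho\}} .
\]

\begin{assumption}\label{as}
For all $t\ge0$,
\[
\phi_r\le\dot\phi_e+\alpha\phi_e,\qquad
\phi_r+\alpha\phi_e\le\phi_{\dot e}.
\]
Initially, $\|e(0)\|<\phi_e(0)$ and $\|r(0)\|\le\rho(0)$.
\end{assumption}

The next lemma is the constraint conversion of \cite{gb}, with a
time-varying $\alpha$.

\begin{lemma}\label{lem:conv}
Under Assumption~\ref{as}, if $\|r\|\le\phi_r$ on $[0,t]$, then
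\eqref{state} holds strictly on $[0,t]$.
\end{lemma}
\begin{proof}
Since $\frac{d}{dt}\|e\|\le\phi_r-\alpha\|e\|$, the function
$f=\phi_e-\|e\|$ satisfies $\dot f\ge-\alpha f$ and stays positive. Then
$\|\dot e\|\le\phi_r+\alpha\|e\|<\phi_{\dot e}$.
\end{proof}

\subsection{Error Dynamics}
The momentum $Mr$ obeys
\begin{equation}\label{mom}
\tfrac{d}{dt}(Mr)=\tau-w+\eta,
\end{equation}
where $\eta=d-(H-w)+\alpha M\dot e+\dot\alpha Me+\dot Mr$. Define the
known positive function
\begin{equation}\label{ell}
\ell=\bar d+(L_1+k_2|\dot\alpha|)\phi_e+(3L_2+k_2\alpha)\phi_{\dot e}
+k_2|\dot\phi_r| .
\end{equation}
As long as $\|r\|\le\phi_r$, Lemma~\ref{lem:conv} and
$\phi_r\le\phi_{\dot e}$ give
\begin{equation}\label{eta}
\|\eta\|+L_2\phi_r+k_2|\dot\phi_r|\le\ell .
\end{equation}

\subsection{Model-Free Saturated Control Design}
\begin{theorem}\label{th:free}
Let Assumption~\ref{as} hold and let $w$ have a
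$(\nu,\beta)$-certificate. The controller $\tau=-\phi_\tau\sigma(r)$ makes
\eqref{plant} safe under the following condition.

\noindent\textbf{C1:} For all $t\ge0$,
\[
\phi_\tau\ge\nu+\ell+\phi_\tau\Big(\frac{\beta}{k_1\rho}\Big)^2 .
\]
\end{theorem}

\begin{proof}
The input constraint holds by construction. Let
\[
z=Mr+p,\qquad y=M^{-1}z,\qquad W=\frac{y^\top My}{k_1\phi_r^2}.
\]
By \eqref{cert} and \eqref{mom}, $\dot z=\tau-u+\eta$. Condition C1
implies $\|y-r\|\le\beta/k_1<\rho$. Hence $\|y(0)\|\le2\rho(0)$ and
$W(0)\le1/4$.

Consider the maximal interval on which the solution exists with
$\|r\|<\phi_r$ and $\|y\|<\phi_r$. Wherever $W>1/4$, we have
$\|y\|>2\rho$. Thus $\|r\|>\rho$ and $\tau=-\phi_\tau r/\|r\|$. The angle
between $y$ and $r$ is acute, and its sine is at most
$\|y-r\|/\|y\|\le\beta/(k_1\rho)$. Its cosine is therefore at least
$1-(\beta/(k_1\rho))^2$. By \eqref{eta} and C1,
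\begin{align*}
\tfrac12k_1\phi_r^2\dot W
&=y^\top(\tau-u+\eta)-\tfrac12y^\top\dot My
-\frac{\dot\phi_r}{\phi_r}y^\top My\\
&\le\|y\|\Big[-\phi_\tau+\phi_\tau\Big(\frac{\beta}{k_1\rho}\Big)^2
+\nu+\ell\Big]\le0 .
\end{align*}
The comparison principle gives $W\le1/4$. So $\|y\|\le\phi_r/2$ and
$\|r\|\le3\phi_r/4$. By Lemma~\ref{lem:conv}, the state is bounded on
bounded intervals. The maximal interval is therefore $[0,\infty)$, and
\eqref{state} holds on it.
\end{proof}

\begin{remark}
The controller does not use the certificate. The last term of C1 pays for
pushing in a slightly wrong direction. If $\nu=(1-\eps)\phi_\tau$, it
forces $\phi_r$ to be at least of order $\beta/(k_1\sqrt\eps)$. For $n=1$
the angle is zero, and this term can be replaced by the requirement
$\beta\le k_1\rho$.
\end{remark}

\subsection{Entropy-Based Adaptive Law Design}
The factor $1/\sqrt\eps$ can be avoided when the controller has a list of
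models. Let $N\ge2$ and fix a constant $\gamma$, with
\begin{equation}\label{gamma}
\gamma\ge56\kappa\sqrt{\log N},\qquad
\beta=\frac{k_1\phi_r}{\gamma},\qquad
\lambda=\frac{k_1}{288\kappa^2\beta^2}.
\end{equation}
We are given at most $N$ models $(M_i,u_i)$. Each $M_i(q)$ is a $C^1$
inertia matrix that satisfies Property~\ref{p1}, and $\|\dot M_i\|\le L_2$
on \eqref{state}. Each $u_i(t)$ is measurable, with $\|u_i\|\le\nu$. Model
$j$ \emph{matches} the plant if $w$ has a $(\nu,\beta)$-certificate with
$u=u_j$, and $\|M(q)-M_j(q)\|\le k_1/\gamma$ for all $q$.

For each model, run the momentum observer
\begin{equation}\label{obs}
\dot x_i=\tau-u_i+\frac{\ell}{\beta}\big(M_i(q)r-x_i\big)
\end{equation}
from $x_i(0)=M_i(q(0))r(0)$. Discard model $i$ permanently when
$\|x_i-M_ir\|$ reaches $6\beta$. All sums below run over the surviving
models. For $g\in\R^n$, let
\[
A_i(g)=\lambda\big(g^\top x_i-\tfrac12g^\top M_ig\big),\qquad
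\omega_i(g)=\frac{\exp A_i(g)}{\sum_l\exp A_l(g)},
\]
and let $\bar M(g)=\sum_i\omega_i(g)M_i$. The controller is
\begin{align}
g&=\mathcal T(g):=\bar M(g)^{-1}\sum_i\omega_i(g)x_i,\label{fix}\\
\tau&=\sum_i\omega_i(g)u_i-(\phi_\tau-\nu)\sigma(g).\label{law}
\end{align}
The weights favor the models whose momentum error is largest in the
direction $g$. The next lemma shows that \eqref{fix} can be solved by
simple iteration.

\begin{lemma}\label{lem:fix}
Suppose that at least one model survives, and that
$\|x_i-M_ir\|\le6\beta$ for all surviving models. Then $\mathcal T$ maps
$\R^n$ into the closed ball $B$ of radius $6\beta/k_1$ about $r$, and it
is a contraction of ratio $1/2$ on $B$. Its fixed point $g$ depends
smoothly on $(x_i,M_i,\lambda)$ and maximizes
$\Psi=\log\sum_i\exp A_i$. Moreover,
\begin{equation}\label{Phi}
\Phi:=\Psi(g)=\tfrac{\lambda}{2}\,g^\top\bar Mg+S,
\end{equation}
where $S=-\sum_i\omega_i\log\omega_i\in[0,\log N]$.
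\end{lemma}

\begin{proof}
The first claim follows from
\[
\mathcal T(g)-r=\bar M^{-1}\sum_i\omega_i(x_i-M_ir).
\]
Put $a_i(g)=x_i-M_ig$ and $\bar a=\sum_i\omega_ia_i$. On $B$ we have
$\|a_i\|\le6\beta+6\kappa\beta\le12\kappa\beta$. Also
$\nabla\omega_i=\lambda\omega_i(a_i-\bar a)$. Differentiate the identity
$\sum_i\omega_i(g)a_i(\mathcal T(g))=0$, and use the same identity to
remove $\bar a$. This gives
\[
\bar M\,D\mathcal T(g)
=\lambda\sum_i\omega_i\,a_i(\mathcal T(g))\,a_i(g)^\top .
\]
Hence $\|D\mathcal T\|\le144\kappa^2\beta^2\lambda/k_1=1/2$ on $B$. The
fixed point is thus unique, and it is smooth by the implicit function
theorem.

Since $\Psi\to-\infty$ at infinity and
$\nabla\Psi=\lambda\bar M(\mathcal T(g)-g)$, the fixed point is the
maximizer. Finally, $\log\omega_i=A_i-\Phi$ gives
$\Phi=\sum_i\omega_iA_i+S$, and \eqref{fix} gives
$\sum_i\omega_iA_i=\frac\lambda2g^\top\bar Mg$.
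\end{proof}

\begin{theorem}\label{th:adapt}
Let Assumption~\ref{as} and \eqref{gamma} hold, and suppose that some
model matches the plant. The controller \eqref{obs}--\eqref{law} makes
\eqref{plant} safe under the following condition.

\noindent\textbf{C2:} For all $t\ge0$, $\;\phi_\tau\ge\nu+7\ell$.

\noindent If $q_d$, $\dot q_d$ and the envelopes are bounded, then so are
$q,\dot q,\tau,g$ and the surviving $x_i$.
\end{theorem}

\begin{proof}
By \eqref{law}, $\|\tau\|\le\nu+(\phi_\tau-\nu)=\phi_\tau$. Between
discards, Lemma~\ref{lem:fix} makes the closed loop a Carath\'eodory
equation that is locally Lipschitz in the state. We work on the maximal
interval on which the solution exists, some model survives, and
$\|r\|<3\phi_r/4$. Since $\gamma>46$, on this interval
\begin{equation}\label{gr}
\|g-r\|\le6\phi_r/\gamma<\phi_r/7,\qquad \|g\|<\phi_r .
\end{equation}

\textit{Step 1 (a matching model survives):} Let model $j$ match, with
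$w=u_j+\dot p$. Put $\zeta=x_j-Mr-p$ and $\varrho=(M_j-M)r-p$. Then
$\|\varrho\|\le2\beta$, $\zeta(0)=\varrho(0)$, and
$M_jr-x_j=\varrho-\zeta$. By \eqref{mom} and \eqref{obs},
\[
\dot\zeta=-\eta+\frac{\ell}{\beta}(\varrho-\zeta).
\]
Wherever $\|\zeta\|>3\beta$,
\[
\tfrac{d}{dt}\big(\|\zeta\|-3\beta\big)
\le\|\eta\|-\ell+3|\dot\beta|\le0,
\]
by \eqref{eta} and $3|\dot\beta|\le k_2|\dot\phi_r|$. Hence
$\|\zeta\|\le3\beta$ and $\|x_j-M_jr\|\le5\beta$. Model $j$ is never
discarded.

\textit{Step 2 (decrease of $\Phi$):} A discard removes a positive term
from $\sum_i\exp A_i$, so it cannot increase $\Phi=\max\Psi$. Between
discards, $\nabla\Psi(g)=0$, so we may differentiate with $g$ held fixed.
Using $\dot\lambda/\lambda=-2\dot\phi_r/\phi_r$,
\[
\frac{\dot\Phi}{\lambda}
=g^\top\sum_i\omega_i\dot x_i
-\tfrac12\sum_i\omega_i\,g^\top\dot M_ig
-\frac{\dot\phi_r}{\phi_r}g^\top\bar Mg .
\]
The feedforward torques cancel in the first sum:
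\[
\sum_i\omega_i\dot x_i=-(\phi_\tau-\nu)\sigma(g)
+\frac{\ell}{\beta}\sum_i\omega_i(M_ir-x_i).
\]
The last term has norm at most $6\ell$. Thus, wherever $\|g\|>\rho$,
\eqref{eta}, \eqref{gr} and C2 give
\begin{equation}\label{dPhi}
\dot\Phi\le\lambda\|g\|\big[-(\phi_\tau-\nu)+7\ell\big]\le0 .
\end{equation}

\textit{Step 3 (bound on $r$):} The quantity
$\Lambda=\lambda k_1\phi_r^2=\gamma^2/(288\kappa^2)$ is constant, and
$\log N\le3\Lambda/32$ by \eqref{gamma}. If $\|g\|\le\rho$, then
\eqref{Phi} gives
\[
\Phi\le\Lambda/32+\log N\le\Lambda/8 .
\]
This applies at $t=0$, where $g(0)=r(0)$. By \eqref{dPhi} and the
comparison principle, $\Phi\le\Lambda/8$ throughout. On the other hand,
\eqref{Phi} gives $\Phi\ge\frac\Lambda2\|g\|^2/\phi_r^2$. Therefore
$\|g\|\le\phi_r/2$, and $\|r\|\le9\phi_r/14$ by \eqref{gr}.

There are at most $N-1$ discards. By Lemma~\ref{lem:conv} and the discard
rule, all states are bounded on bounded intervals. The bounds in Steps 1
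and 3 leave a strict margin, so the maximal interval is $[0,\infty)$.
Safety and boundedness follow from the same bounds.
\end{proof}

\begin{remark}
The offline procedure is to find a certificate for each candidate plant,
choose $\alpha$ and $\phi_r$ as in Assumption~\ref{as}, and test C1, or C2
with \eqref{gamma}. No excitation is needed, and the plant need not be
identified. The entropy in \eqref{Phi} can be converted into kinetic
energy, but its range is only $\log N$. This is why the error grows like
$\sqrt{\log N}$.
\end{remark}

\section{Limits of Causal Control and the Price of Adaptation}
\subsection{Lower Bound}
We use point masses
\begin{equation}\label{mass}
k\ddot e=\tau-w(t),\qquad e(0)=\dot e(0)=0 .
\end{equation}
These are the plants \eqref{plant} with $M=kI$, $V_m=0$, $d=0$ and
$F=w-k\ddot q_d$.

\begin{theorem}\label{th:lower}
Let $n\ge2$, let $K\ge1$ be an integer, and let $0<\eps\le1/(16K)$,
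$b_0>0$ and $t_0\ge0$. Suppose $\bar\phi\le\phi_\tau\le2\bar\phi$ on
$[t_0,\,t_0+3kb_0K^{3/2}/\bar\phi]$. There exist a time $t^*$ in this
interval and $2^{K+1}$ loads $w=Y(t)\theta$, with $\theta\in\R^{2K+2}$,
that have the following properties.
\begin{enumerate}
\item[(i)] For $t\ge t^*$, each load equals $(1-\eps)\phi_\tau(t)v$, where
$v$ is a unit vector that depends on the load.
\item[(ii)] For each load, some input with
$\|\tau\|\le(1-\eps)\phi_\tau$ keeps $\|\dot e\|\le b_0$, with $e=0$
outside $[t_0,t^*]$.
\item[(iii)] For every causal controller obeying \eqref{input}, the
average of $-v^\top\dot e(t^*)$ over the loads is at least
$b_0\sqrt K/5$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1 (the loads):} Put $\mu=1-\eps$, $P=kb_0\sqrt{K/2}$ and
$c=1-1/K=\cos\vartheta$, where $0<\vartheta\le\pi/2$. Then
$P\sin\vartheta\le kb_0$. Define $t_1,\dots,t_K$ by
$\int_{t_{j-1}}^{t_j}\phi_\tau=P$. Let $\Delta=t_K-t_0\le KP/\bar\phi$ and
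$t^*=t_0+3\Delta$.

Fix a plane in $\R^n$ and a unit vector $\bar v$ in it. Given signs
$s_0,\dots,s_K$, let $v_0=s_0\bar v$. Obtain $v_j$ by rotating $v_{j-1}$
in the plane through the angle $s_j\vartheta$, and put $v=v_K$.

Set $u=p=0$ before $t_0$. Set $u=\mu\phi_\tau v_j$ on $[t_{j-1},t_j)$, and
$u=\mu\phi_\tau v$ for $t\ge t_K$. Let $p(t_0)=0$ and
\[
p(t_j)=-\mu P(v_j-cv_{j-1}),\qquad j=1,\dots,K,
\]
and interpolate linearly in the variable $\int\phi_\tau$. Since
$\|v_j-cv_{j-1}\|=\sin\vartheta$, we have $\|p\|\le kb_0$.

After $t_K$, let $p$ fall linearly to zero in time $\Delta/2$. Its
integral up to that time has norm at most $\frac54kb_0\Delta$. Cancel this
integral on the remaining interval, of length $3\Delta/2$, by a
trapezoidal pulse with ramps of length $\Delta/4$. The amplitude required
is at most $kb_0$. Put $p=0$ for $t\ge t^*$.

Let $w=u+\dot p$. It is linear in $(v_0,\dots,v_K)$ and satisfies (i). The
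input $\tau=u$ gives $k\dot e=-p$, which proves (ii).

\textit{Step 2 (the current sign is hidden):} On $[t_{j-1},t_j)$,
\[
w=\phi_\tau\big(\mu c\,v_{j-1}-p(t_{j-1})/P\big),
\]
which depends only on $s_0,\dots,s_{j-1}$. By causality, the same is true
of $J_j=\int_{t_{j-1}}^{t_j}\tau$. Also $\|J_j\|\le P$.

\textit{Step 3 (the lag accumulates):} Let $z=k\dot e+p$, so that
$\dot z=\tau-u$, and let $D_j=-v_j^\top z(t_j)$. Write $\E$ for the
average over all signs. As $z(t_0)$ does not depend on $s_0$, we have
$\E D_0=0$. Next,
\[
D_j=-v_j^\top\big(z(t_{j-1})+J_j\big)+\mu P .
\]
The vector in parentheses does not depend on $s_j$, and the average of
$v_j$ over $s_j$ is $cv_{j-1}$. Hence
\[
\E D_j\ge c\,\E D_{j-1}+(\mu-c)P .
\]
Since $\mu-c\ge\frac{15}{16}(1-c)$ and $c^K\le\exp(-1)$,
\[
\E D_K\ge\tfrac{15}{16}(1-c^K)P\ge0.59P .
\]
After $t_K$, the derivative of $-v^\top z$ is at least $-\eps\phi_\tau$.
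Up to $t^*$, this quantity therefore loses at most
$4\eps\bar\phi\Delta\le4\eps KP\le P/4$. As $p(t^*)=0$, we obtain
\[
\E[-kv^\top\dot e(t^*)]\ge P/3\ge kb_0\sqrt K/5 .\qedhere
\]
\end{proof}

\begin{remark}
The loads do not depend on the controller, so (iii) also holds in
expectation for randomized controllers. It holds even if the present load
is measured exactly. One may also regard $w/k$ as the reference
acceleration of a known, unloaded mass. Thus, for $\eps\le1/16$, a
controller without preview of the reference pays a factor of order
$1/\sqrt\eps$ in the worst case, even when the plant is known.
\end{remark}

\subsection{Matching Feasibility Conditions}
Let $n\ge2$, $4\le N\le\infty$ and $0<\eps\le1/16$, where $N=\infty$
stands for families of any size. Let $b(t)$ be positive and $C^1$. Define
\begin{equation}\label{scales}
\Gamma=\sqrt{\min\{\log N,1/\eps\}},\quad
\delta=\eps\phi_\tau,\quad h=\frac{k_2\Gamma b}{\delta}.
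\end{equation}
Here $\delta$ is the torque reserve, and $h$ is the time that the reserve
needs to cancel a velocity error $\Gamma b$.

\begin{definition}
All motions start from $e(0)=\dot e(0)=0$. A plant is \emph{individually
feasible} if, with $d=0$, some input designed for that plant keeps
\[
\|e\|\le bh,\qquad\|\dot e\|\le b,\qquad\|\tau\|\le(1-\eps)\phi_\tau .
\]
\emph{Feasibility transfers} if, for every family of at most $N$
individually feasible plants with Properties~\ref{p1} and~\ref{p2}, one
causal controller makes every member safe under every disturbance with
$\|d\|\le\bar d$.
\end{definition}

\begin{theorem}\label{th:main}
There is a constant $C$, depending only on $\kappa$, such that the
following holds whenever
\begin{equation}\label{slow}
\frac{|\dot b|}{b}+\frac{|\dot\phi_\tau|}{\phi_\tau}\le\frac1{Ch}
\qquad\forall t\ge0 .
\end{equation}
\begin{enumerate}
\item[(a)] Feasibility transfers if, for all $t\ge0$,
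\begin{equation}\label{C3}
\begin{gathered}
\phi_{\dot e}\ge C\Gamma b,\qquad \phi_e\ge C\Gamma bh,\\
\delta\ge C(\bar d+L_2\Gamma b+L_1\Gamma bh).
\end{gathered}
\end{equation}
\item[(b)] If feasibility transfers, then for every $t_0\ge0$, with
$J=[t_0,t_0+h(t_0)]$,
\[
\max_J\phi_{\dot e}\ge\frac{\Gamma b(t_0)}{C},\qquad
\max_J\phi_e\ge\frac{\Gamma b(t_0)h(t_0)}{C}.
\]
\item[(c)] If the envelopes, $b$ and $\bar d$ are constant and feasibility
transfers, then all of \eqref{C3} holds with $1/C$ in place of $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part (a):} Note that $\Gamma\ge1$, and that \eqref{slow} gives
$|\dot h|\le1/C$. Put $C_1=56\kappa^2$ and $C_2=168C_1$, and choose
\[
\phi_r=C_1\Gamma b,\qquad\alpha=1/(C_2h).
\]
We enforce the envelopes $\phi_e'=2\phi_r/\alpha$ and
$\phi_{\dot e}'=3\phi_r$. For large $C$, they lie inside the prescribed
ones. Also $|\dot\phi_e'|\le4C_2\phi_r/C\le\phi_r$, so
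Assumption~\ref{as} holds for them. Substituting in \eqref{ell}, and using
$k_2\Gamma b/h=\delta$, \eqref{slow} and \eqref{C3}, gives
\begin{equation}\label{ellsmall}
\ell\le\frac{3C_1}{C_2}\delta+\frac{1+12C_1+2C_1C_2}{C}\delta
\le\frac{\delta}{28}
\end{equation}
for large $C$. By Lemma~\ref{lem:cert} and \eqref{C3}, every plant in the
family has a $(\nu,k_2b)$-certificate with $\nu=\phi_\tau-\delta/2$.

If $\Gamma^2=1/\eps$, the last term of C1 equals
$16\kappa^3\delta/C_1^2\le\delta/196$, and Theorem~\ref{th:free} applies.
Otherwise, use the inertia and the certificate of each plant as a model,
with $\gamma=56\kappa\Gamma$. Then \eqref{gamma} gives $\beta=k_2b$, C2
holds, and Theorem~\ref{th:adapt} applies.

\textit{Part (b):} Write $h_0=h(t_0)$ and $U=\Gamma b(t_0)$, and take
$C\ge9600$. By \eqref{slow}, on $J$ we have $h\ge h_0/2$, and $b$ and
$\phi_\tau$ stay within a factor $\sqrt2$ of their values at $t_0$. Let
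\[
K=\min\{\lfloor\log_2N\rfloor-1,\ \lfloor1/(16\eps)\rfloor\}.
\]
Then $K\ge1$, $2^{K+1}\le N$, and $\Gamma^2/32\le K\le1.45\,\Gamma^2$.
Apply Theorem~\ref{th:lower} with $k=k_2$, $b_0=b(t_0)/\sqrt2$ and
$\bar\phi=\phi_\tau(t_0)/\sqrt2$. The interval required there has length
\[
\frac{3k_2b(t_0)K^{3/2}}{\phi_\tau(t_0)}
\le\frac{3\sqrt{1.45}}{16}h_0\le\frac{h_0}{4}.
\]
The inputs in (ii) thus keep $\|\dot e\|\le b$ and
$\|e\|\le b_0h_0/4\le bh$, so the plants are individually feasible.

By (iii), any causal controller has $\dot\chi(t^*)\ge b_0\sqrt K/5\ge U/40$
on some plant, where $\chi=-v^\top e$. This proves the velocity bound. By
(i), after $t^*$ we have $\ddot\chi\ge-\delta/k_2\ge-\sqrt2\,U/h_0$ on
$J$. Hence
\[
\dot\chi(t^*+s)\ge\frac{U}{40}\Big(1-\frac{60s}{h_0}\Big),\qquad
0\le s\le\frac{h_0}{60}.
\]
So $\chi$ increases by at least $Uh_0/4800$ within $J$, and
$\max_J\phi_e\ge Uh_0/9600$.

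\textit{Part (c):} Only the bound on $\delta$ remains. In the family of
part (b), add to $F$, for $t\ge t^*$, the force
\[
v\,\min\{\delta,\ L_1|v^\top e|+L_2|v^\top\dot e|\}.
\]
Property~\ref{p2} holds. The force vanishes along the motions in (ii), so
the plants remain individually feasible. Take $d=0$ before $t^*$ and
$d=-\bar dv$ afterwards. Nothing has changed before $t^*$, so on some
plant $\dot\chi(t^*)\ge U/40$. From then on,
\[
k_2\ddot\chi\ge\bar d-\big(\delta-L_1|\chi|-L_2|\dot\chi|\big)_+ .
\]
If $\bar d\ge\delta$, then $\ddot\chi\ge0$. If $L_2U>40\delta$, then
$\ddot\chi\ge0$ whenever $\dot\chi>\delta/L_2$. In both cases
$\dot\chi\ge U/40$ forever. If $L_1Uh>3200\delta$, then as long as
$\dot\chi>0$,
\begin{align*}
\frac{k_2\dot\chi^2}{2}
&\ge\frac{k_2U^2}{3200}-\int_\R(\delta-L_1|x|)_+\,dx\\
&=\frac{\delta Uh}{3200}-\frac{\delta^2}{L_1}>0 .
\end{align*}
So $\dot\chi$ again stays above a positive constant. In each of the three
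cases $\chi$ is unbounded, which contradicts safety. Therefore
$\bar d+L_2U+L_1Uh\le3241\,\delta$.
\end{proof}

Classical adaptive control deals with a continuum of plants. The next
result covers this case without a prior bound on the parameters or the
regressor.

\begin{coro}\label{cor:lin}
(\textit{Linear parameterization}) Replace families of at most $N$ plants
by families in which $(M,V_m,F)$ depends linearly on a parameter $\theta$
from a known, arbitrary set $\Theta\subset\R^m$. Then
Theorem~\ref{th:main}(a) holds with
\[
\Gamma^2=\min\{m\log(1/\eps),\,1/\eps\},
\]
and, for $m\ge5$, Theorem~\ref{th:main}(b) holds with
\[
\Gamma^2=\min\{m,\,1/\eps\}.
\]
In each case $h$ is defined from this $\Gamma$, and $C$ depends only on
$\kappa$.
\end{coro}

\begin{proof}
For (b), the point masses of Theorem~\ref{th:lower} are linear in $2K+3$
parameters, counting the mass. Repeat the proof with
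$K=\min\{\lfloor(m-3)/2\rfloor,\lfloor1/(16\eps)\rfloor\}$, which obeys
the same two bounds in terms of $\Gamma$.

For (a), the case $\Gamma^2=1/\eps$ is already covered, so assume
$\Gamma^2=m\log(1/\eps)\le1/\eps$. As before, each $\theta\in\Theta$ has a
$(\phi_\tau-\delta/2,\,k_2b)$-certificate. On the span of $\Theta$, let
$\|\theta\|_*$ be the infimum of all $s>0$ such that $w_\theta$ has an
$(s\phi_\tau,\,sk_2b)$-certificate and $\sup_q\|M_\theta(q)\|\le sk_2$.
Certificates can be added and scaled, so this is a seminorm. Its unit ball
contains $\Theta$.

Put $s=\eps/C_3$, with $C_3\ge28$ to be chosen. Take a maximal subset
$\{\theta_j\}$ of $\Theta$ with mutual distances at least $s$. Comparing
volumes in the quotient by the kernel of $\|\cdot\|_*$ shows that it has
at most $(1+2/s)^m$ points. The logarithm of this number is at most
$C_4^2\Gamma^2$, where $C_4^2=1+\log(3C_3)$. Use these plants as models,
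with $\gamma=56\kappa C_4\Gamma$.

Every $\theta\in\Theta$ is at distance less than $s$ from some
$\theta_j$. Hence $\|M_\theta-M_j\|\le sk_2$ and
\[
w_\theta=u_j+\dot p+u',\qquad \|p\|\le2k_2b,\qquad\|u'\|\le\delta/28 .
\]
Since $s\kappa\gamma\le56\kappa^2C_4/C_3$, we can choose $C_3$, depending
only on $\kappa$, so that $sk_2\le k_1/\gamma$.

Move $u'$ from $F$ into the disturbance. This leaves Property~\ref{p2}
unchanged and raises $\bar d$ by $\delta/28$. Now repeat the proof of
part (a) with $C_1=112\kappa^2C_4$. Then $\beta=2k_2b$ in \eqref{gamma},
so model $j$ matches. The bound \eqref{ellsmall} becomes
$\ell\le\delta/14$, so C2 holds and Theorem~\ref{th:adapt} applies.
\end{proof}

\begin{remark}
The necessity statements concern the worst family with the given data. A
particular family may be easier, and C1 and C2 are only sufficient for it.
The lower bound uses explicitly time-dependent loads and the Euclidean
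limit \eqref{input}. We make no claim of optimality for jointwise limits.
The adaptive law needs the signals $u_i$, which are computed offline from
the whole reference. In Corollary~\ref{cor:lin}, it may also need a number
of observers that is exponential in $m$.
\end{remark}

\section{Illustrative Example}
Consider \eqref{mass} with a constant torque limit $\phi_\tau$ and the
vibrating load $w=A\bar v\sin(\Omega t)$, where $\|\bar v\|=1$. Any
condition that requires the actuator to dominate the load pointwise fails
as soon as $A>\phi_\tau$. However, $u=0$ and
$p=-(A/\Omega)\bar v\cos(\Omega t)$ form a certificate with $\nu=0$ and
$\beta=A/\Omega$.

Here $\kappa=1$ and $L_1=L_2=\bar d=0$. Choose $\phi_r=8\beta/k$,
$\alpha=\phi_\tau/(32\beta)$, $\phi_e=\phi_r/\alpha$ and
$\phi_{\dot e}=2\phi_r$. Then $\ell=\phi_\tau/2$ and the last term of C1
is $\phi_\tau/4$. Theorem~\ref{th:free} gives
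\[
\|\dot e\|\le\frac{16A}{k\Omega},\qquad
\|e\|\le\frac{256A^2}{k\Omega^2\phi_\tau}
\]
for every amplitude $A>0$, however far it exceeds the torque limit.

\section{Conclusion}
We have shown that individual feasibility of the candidate plants is
enough for one causal controller to be safe, after the error envelopes are
widened by a factor of order $\sqrt{\min\{\log N,1/\eps\}}$. This holds
for slowly varying data and a reserve that satisfies \eqref{C3}. With two
or more degrees of freedom and Euclidean constraints, the order is optimal
in the worst case. Models improve on a saturated proportional--derivative
law in this order precisely when $\log N$ is small compared with $1/\eps$.
The constants have not been optimized, and no experiments are reported.
Whether the factor $\log(1/\eps)$ in Corollary~\ref{cor:lin} can be
removed remains open.

\begin{thebibliography}{99}
\bibitem{tee} K. P. Tee, B. Ren, and S. S. Ge, ``Control of nonlinear
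systems with time-varying output constraints,'' \emph{Automatica},
vol.~47, no.~11, pp.~2511--2516, 2011.
\bibitem{ppc} C. P. Bechlioulis and G. A. Rovithakis, ``Robust adaptive
control of feedback linearizable MIMO nonlinear systems with prescribed
performance,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~9,
pp.~2090--2099, 2008.
\bibitem{survey} T. Berger, A. Ilchmann, and E. P. Ryan, ``Funnel control
-- a survey,'' arXiv:2310.03449, 2023.
\bibitem{hopfe} N. Hopfe, A. Ilchmann, and E. P. Ryan, ``Funnel control
with saturation: Linear MIMO systems,'' \emph{IEEE Trans. Autom. Control},
vol.~55, no.~2, pp.~532--538, 2010.
\bibitem{berger} T. Berger, ``Input-constrained funnel control of
nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~8,
pp.~5368--5382, 2024.
\bibitem{fotiadis} F. Fotiadis and G. A. Rovithakis, ``Input-constrained
prescribed performance control for high-order MIMO uncertain nonlinear
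systems via reference modification,'' \emph{IEEE Trans. Autom. Control},
vol.~69, no.~5, pp.~3301--3308, 2024.
\bibitem{gb} P. Ghosh and S. Bhasin, ``Adaptive tracking control of
Euler-Lagrange systems with time-varying state and input constraints,''
arXiv:2603.08307, 2026.
\bibitem{dong} Y. Dong, Z. Guo, and T. Berger, ``Prescribed-performance
tracking under limited and degraded actuation,'' arXiv:2611.40837, 2026.
\bibitem{goel} G. Goel and B. Hassibi, ``Competitive control,''
arXiv:2107.13657, 2021.
\bibitem{ho} D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, ``Online robust
control of nonlinear systems with large uncertainty,'' in \emph{Proc.
AISTATS}, 2021.
\bibitem{saligrama} V. Saligrama, ``When can safe controllers adapt?
Information before commitment,'' arXiv:2607.16895, 2026.
\bibitem{kp} B. Kalyanasundaram and K. Pruhs, ``Speed is as powerful as
clairvoyance,'' \emph{J. ACM}, vol.~47, no.~4, pp.~617--643, 2000.
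\bibitem{rote} G. Rote, ``Pursuit-evasion with imprecise target
location,'' in \emph{Proc. 14th ACM-SIAM Symp. Discrete Algorithms}, 2003.
\bibitem{klein} K. Klein and S. Suri, ``Trackability with imprecise
localization,'' arXiv:1312.6573, 2013.
\bibitem{safonov} M. G. Safonov and T.-C. Tsao, ``The unfalsified control
concept and learning,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~6,
pp.~843--847, 1997.
\bibitem{rosa} P. Rosa, C. Silvestre, J. S. Shamma, and M. Athans,
``Multiple-model adaptive control with set-valued observers,''
arXiv:0909.1293, 2009.
\bibitem{kuipers} M. Kuipers and P. Ioannou, ``Multiple model adaptive
control with mixing,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~8,
pp.~1822--1836, 2010.
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi, \emph{Prediction, Learning,
and Games}. Cambridge Univ. Press, 2006.
\end{thebibliography}
\end{document}
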